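# A short proof of the Farkas-type theorem for composed convex functions via minimal subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Farkas-type theorem of Boţ, Hodrea and Wanka for a composed convex function and finitely many convex inequalities in $\mathbb R^n$. We work under their Slater-type constraint qualification, in which affine inequalities need not hold strictly. Once superfluous inequalities are deleted, the remaining constraint functions are linearly independent. One separation of a point from a convex set then yields all the dual variables together. No duality theorem, conjugate sum formula or fact about polyhedra is used.

**Key Words.** Farkas-type results, composed convex functions, conjugate functions, minimal infeasible systems

## 1 Introduction

A Farkas-type result provides a dual certificate for the fact that one inequality follows from a system of others. Boţ and Wanka [3], [4] expressed such certificates through conjugate functions. Boţ, Hodrea and Wanka [2, Theorem 4.1] extended them to the inequality $f(F(x))\ge 0$, where $f$ is convex and increasing and $F$ has convex components. Our purpose is to give a simpler proof of this theorem, with its hypotheses and conclusion unchanged.

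The proof in [2] passes to an auxiliary optimization problem and dualizes twice, using first the Lagrange duality theorem [12, Theorem 28.2] and then the formula for the conjugate of a sum [12, Theorem 16.4]. The main difficulty lies inside the first of these results. Since affine constraints need not hold strictly, a separating hyperplane may give the objective function the coefficient zero. In [12] and [1] this is overcome by a refined separation theorem for polyhedral sets, [12, Theorem 20.2]. In [11] the constraints that cannot hold strictly are treated separately, and a further induction corrects the signs of their multipliers. A later account of composed functions, based on infimal convolution, can be found in [6].

We remove the difficulty before separating. Constraints are deleted for as long as the given implication remains true. The triangle inequality shows that the remaining constraint functions are linearly independent, and this forces *every* separating hyperplane to give the objective function a positive coefficient. Thus one short lemma replaces both the polyhedral theory and the correction of multipliers, and the second dualization disappears. The only theorem of convex analysis we quote is that a point outside a convex set can be separated from it.

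The ingredients have clear precedents. The closest is the proof of the linear Farkas lemma through minimal infeasible systems by Conforti, Di Summa and Zambelli [7], presented also by von Stengel [13, Section 10]. Rank properties of such linear systems are classical (see [8], [10]), and Lemma 3.1 below is a statement of this kind for convex functions on a convex set. Its proof adapts the familiar argument for the nonsingularity of diagonally dominant matrices [14]. Separation in the space of function values goes back at least to [9], and it is customary to combine it with linear independence of *equality* constraints [5, Section 5.3.2]. The auxiliary variable $y$ below is taken from [2], and duplicating $x$ is the usual way to introduce a Fenchel dual variable. Our contribution is the combination of these ideas, in particular the use of a minimal subsystem to handle the affine inequalities in a convex problem.

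Section 2 fixes the notation, and Section 3 proves the lemma on minimal systems. The main theorem is proved in Section 4, where the strong duality theorem and the epigraph formulation of [2] are then deduced from it. Section 5 records special cases.

## 2 Notations and preliminaries

For vectors, $x\leqq y$ means that $x_i\le y_i$ for every $i$. We write $\operatorname{ri}(X)$ for the interior of a set $X$ relative to its affine hull, and $\operatorname{coneco}(X)$ for the set of finite nonnegative combinations of its elements.

A function $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *proper* if $\operatorname{dom}(h)=\{x:h(x)<+\infty\}$ is nonempty. It is *$\mathbb R^n_+$-increasing* if $x\leqq y$ implies $h(x)\le h(y)$. Its epigraph is $\operatorname{epi}(h)=\{(x,r)\in\mathbb R^n\times\mathbb R:h(x)\le r\}$. For a nonempty set $X\subseteq\mathbb R^n$ we put
$$h_X^*(p)=\sup_{x\in X}\{p^Tx-h(x)\},\qquad h^*=h^*_{\mathbb R^n},\qquad \sigma_X(p)=\sup_{x\in X}p^Tx .$$

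We use the separation theorem in the following form.

**Theorem 2.1** (cf. [12, Theorem 11.3]) *If $A\subseteq\mathbb R^d$ is nonempty and convex and $0\notin A$, then there is $w\ne0$ such that $w^Tz\ge0$ for all $z\in A$.*

## 3 Minimal infeasible systems

**Lemma 3.1** *Let $C\subseteq\mathbb R^n$ be a convex set and let $G_1,\dots,G_m:\mathbb R^n\to\mathbb R$ be convex. Suppose that the system $G_1(x)\le0,\dots,G_m(x)\le0$ has no solution in $C$, but has one whenever a single inequality is deleted. Then $G_1,\dots,G_m$ are linearly independent as functions on $C$.*

**Proof.** There is nothing to prove if $m=0$. Otherwise choose $x_i\in C$ with $G_j(x_i)\le0$ for all $j\ne i$. Necessarily $G_i(x_i)>0$. It suffices to show that the square matrix $(G_j(x_i))$ is nonsingular.

If it is singular, there are real numbers $c_i$ with $\sum_i|c_i|=1$ and $\sum_i c_iG_j(x_i)=0$ for every $j$. Hence
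$$|c_j|\,G_j(x_j)=\Big|\sum_{i\ne j}c_iG_j(x_i)\Big|\le-\sum_{i\ne j}|c_i|\,G_j(x_i).$$
By convexity, the point $\bar x=\sum_i|c_i|x_i$ lies in $C$ and satisfies $G_j(\bar x)\le\sum_i|c_i|G_j(x_i)\le0$ for every $j$, a contradiction. $\square$

## 4 Farkas-type results via a single separation

The data are those of [2]:

- a nonempty convex set $X\subseteq\mathbb R^n$;
- a proper, convex and $\mathbb R^k_+$-increasing function $f:\mathbb R^k\to\mathbb R\cup\{+\infty\}$;
- maps $F:\mathbb R^n\to\mathbb R^k$ and $G:\mathbb R^n\to\mathbb R^m$ with convex components.

We also allow $m=0$. The function $f\circ F$ is convex, since for $0<t<1$
$$f\big(F(tx+(1-t)u)\big)\le f\big(tF(x)+(1-t)F(u)\big)\le tf(F(x))+(1-t)f(F(u)).$$
Let $L$ be the set of indices $i$ for which $G_i$ is affine, and let $N$ be the set of the other indices. The constraint qualification of [2] reads
$$(CQ)\qquad \exists\,x'\in\operatorname{ri}(X):\quad
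\begin{cases}F(x')\in\operatorname{ri}(\operatorname{dom}(f))-\operatorname{int}(\mathbb R^k_+),\\ G_i(x')\le0,\quad i\in L,\\ G_i(x')<0,\quad i\in N.\end{cases}$$

**Theorem 4.1** (Boţ, Hodrea and Wanka [2]) *Under $(CQ)$, statements (i) and (ii) are equivalent:*

*(i) $x\in X,\ G(x)\leqq0\ \Rightarrow\ f(F(x))\ge0$;*

*(ii) for some $p\in\mathbb R^n$, $\alpha\geqq0$ and $\beta\geqq0$,*
$$f^*(\beta)+(\beta^TF)^*(p)+(\alpha^TG)^*_X(-p)\le0.\tag{1}$$

**Proof.** Put $Z=X\times\mathbb R^n\times\operatorname{dom}(f)$ and consider the condition
$$\lambda f(y)+\alpha^TG(x)+\beta^T(F(u)-y)+p^T(x-u)\ge0\qquad\text{for all }(x,u,y)\in Z.\tag{2}$$
The three terms in (1) are suprema over the independent variables $y$, $u$ and $x$, and none of them is $-\infty$. Writing them out shows that (1) is exactly (2) with $\lambda=1$.

"(i) $\Rightarrow$ (ii)" *Step 1: deletion.* Deleting a constraint preserves $(CQ)$, and (ii) for a subsystem gives (ii) for the whole system on setting the missing $\alpha_i$ equal to zero. We may therefore assume that (i) fails whenever a constraint is deleted. Lemma 3.1, applied to the convex set $C=\{x\in X:f(F(x))<0\}$, shows that $G_1,\dots,G_m$ are linearly independent on $C$, and hence on $X$.

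*Step 2: separation.* The set
$$A=\big\{(r,a,b,x-u):\ (x,u,y)\in Z,\ \ r>f(y),\ \ a\geqq G(x),\ \ b\geqq F(u)-y\big\}$$
in $\mathbb R\times\mathbb R^m\times\mathbb R^k\times\mathbb R^n$ is nonempty and convex. If it contained the origin, some $(x,x,y)\in Z$ would satisfy $G(x)\leqq0$ and $f(F(x))\le f(y)<0$, contrary to (i). By Theorem 2.1 there is a vector $(\lambda,\alpha,\beta,p)\ne0$ whose inner product with every element of $A$ is nonnegative. Since $r$ and the components of $a$ and $b$ can be increased without bound, we have $\lambda\ge0$, $\alpha\geqq0$ and $\beta\geqq0$. Taking $a=G(x)$ and $b=F(u)-y$ and letting $r\downarrow f(y)$ gives (2).

*Step 3: $\lambda$ is positive.* Suppose that $\lambda=0$. By $(CQ)$ there is $y'\in\operatorname{dom}(f)$ with $F_j(x')<y'_j$ for all $j$. At $(x',x',y')$, condition (2) reads
$$\sum_i\alpha_iG_i(x')+\sum_j\beta_j\big(F_j(x')-y'_j\big)\ge0.$$
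All summands are nonpositive, so all of them vanish. Thus $\beta=0$, $\alpha_i=0$ for $i\in N$, and $\alpha^TG(x')=0$. At $(x',x'+p,y')$, condition (2) now reads $-p^Tp\ge0$, so $p=0$.

What remains of (2) says that the affine function $g=\alpha^TG$, which vanishes at $x'$, is nonnegative on $X$. Let $x\in X$. As $x'\in\operatorname{ri}(X)$, the point $x'-t(x-x')$ lies in $X$ for some $t>0$, and there $g$ takes the value $-tg(x)$. Hence $g(x)=0$. So $\alpha^TG$ vanishes on $X$, and Step 1 gives $\alpha=0$. This contradicts $(\lambda,\alpha,\beta,p)\neq0$.

Therefore $\lambda>0$, and dividing (2) by $\lambda$ gives (ii).

"(ii) $\Rightarrow$ (i)" Let $x\in X$ and $G(x)\leqq0$. We may assume that $F(x)\in\operatorname{dom}(f)$, since otherwise $f(F(x))=+\infty$. Condition (2) with $\lambda=1$, evaluated at $(x,x,F(x))$, gives $f(F(x))\ge-\alpha^TG(x)\ge0$. $\square$

**Remark.** Step 3 would fail without Step 1. Take $X=\mathbb R$, $f(y)=y$, $F(x)=x$ and $G(x)=(x,-x)^T$. Then $(CQ)$ and (i) hold, but the vector with $\lambda=\beta=p=0$ and $\alpha=(1,1)^T$ separates $A$ from the origin. Step 1 deletes the first constraint and so excludes this vector.

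The proof of the main theorem is complete, and the rest of the paper consists of consequences. The first is the strong duality theorem [2, Theorem 3.3], from which Theorem 4.1 was originally derived. Write $v(P)=\inf\{f(F(x)):x\in X,\ G(x)\leqq0\}$.

**Corollary 4.2** *If $(CQ)$ holds and $v(P)$ is finite, then*
$$v(P)=\max_{p\in\mathbb R^n,\ \alpha\geqq0,\ \beta\geqq0}\big\{-f^*(\beta)-(\beta^TF)^*(p)-(\alpha^TG)^*_X(-p)\big\}.$$

**Proof.** For $t\in\mathbb R$, apply Theorem 4.1 to $f-t$, whose conjugate is $f^*+t$. It shows that $v(P)\ge t$ if and only if the expression in braces is at least $t$ for some admissible $(p,\alpha,\beta)$. Taking $t=v(P)$ and then all $t>v(P)$ gives the claim. $\square$

The epigraph formulation [2, Theorem 4.3] also follows without further tools. Put $\mathcal T(\beta,r)=(r,\beta)$ and
$$K=\operatorname{coneco}\Big(\bigcup_{i=1}^m\operatorname{epi}(G_i^*)\Big)+\operatorname{epi}(\sigma_X).$$

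**Theorem 4.3** (cf. [2]) *With or without $(CQ)$, statement (ii) of Theorem 4.1 holds if and only if*
$$(0,0,0)\in\{0\}\times\mathcal T(\operatorname{epi}(f^*))+\bigcup_{\beta\geqq0}\Big(\operatorname{epi}\big((\beta^TF)^*\big)\times\{-\beta\}\Big)+K\times\{0\}.\tag{3}$$

**Proof.** We first show that, for convex functions $h_1,\dots,h_s:\mathbb R^n\to\mathbb R$,
$$\operatorname{epi}\big((h_1+\dots+h_s)^*_X\big)=\sum_{i=1}^s\operatorname{epi}(h_i^*)+\operatorname{epi}(\sigma_X).\tag{4}$$
The case $s=0$ is trivial, and "$\supseteq$" follows by adding the defining inequalities. Let $s\ge1$ and let $(q,r)$ belong to the left side. The convex function
$$H(x_1,\dots,x_s)=\sum_ih_i(x_i)-q^Tx_1+r$$
is nonnegative on $\Delta=\{(x,\dots,x):x\in X\}$. Apply Theorem 4.1 on $\Delta$, with no constraints, inner function $H$, and the identity of $\mathbb R$ as outer function. Here $(CQ)$ holds because a nonempty convex set has a relative interior point. The conjugate of the identity is $0$ at $\beta=1$ and $+\infty$ elsewhere. We obtain $p=(p_1,\dots,p_s)$ with $H^*(p)+\sigma_\Delta(-p)\le0$, that is,
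$$h_1^*(p_1+q)+\sum_{i=2}^sh_i^*(p_i)+\sigma_X\Big(-\sum_{i=1}^sp_i\Big)\le r.$$
No term is $-\infty$, so all are finite. Their arguments add up to $q$, which proves (4).

Apply (4) to the functions $\alpha_iG_i$ with $\alpha_i>0$. The sets $\operatorname{epi}(G_i^*)$ are convex, and $\operatorname{epi}((\alpha_iG_i)^*)=\alpha_i\operatorname{epi}(G_i^*)$ by the definition of the conjugate. Hence
$$K=\bigcup_{\alpha\geqq0}\operatorname{epi}\big((\alpha^TG)^*_X\big).$$
Thus (3) says that there are $p$, $\alpha\geqq0$, $\beta\geqq0$ and real numbers $r_1,r_2,r_3$ with sum zero such that
$$f^*(\beta)\le r_1,\qquad(\beta^TF)^*(p)\le r_2,\qquad(\alpha^TG)^*_X(-p)\le r_3.$$
This is equivalent to (ii). $\square$

## 5 Special cases

In this section $f$ is finite everywhere, so the condition on $F(x')$ in $(CQ)$ holds automatically. The other conditions in $(CQ)$ are still assumed.

### 5.1 The max-function

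Let $f(y)=\max_jy_j$ and $\beta\geqq0$. If $\sum_j\beta_j=1$, then $f^*(\beta)=0$. Otherwise the vectors $y=(t,\dots,t)^T$ show that $f^*(\beta)=+\infty$. By Theorem 4.1, the inequality $\max_jF_j(x)\ge0$ holds on $\{x\in X:G(x)\leqq0\}$ if and only if
$$(\beta^TF)^*(p)+(\alpha^TG)^*_X(-p)\le0$$
for some $p\in\mathbb R^n$, $\alpha\geqq0$ and $\beta\geqq0$ with $\sum_j\beta_j=1$. This is [2, Theorem 5.1]; see also [4].

### 5.2 Ordinary convex and linear inequalities

For $k=1$ the certificate becomes $F^*(p)+(\alpha^TG)^*_X(-p)\le0$, as in [3] and [2, Theorem 5.3].

Suppose in addition that $X=\mathbb R^n$, $F(x)=c^Tx$ and $G(x)=Bx$ for a matrix $B$. Then $(CQ)$ holds with $x'=0$, and the certificate means $p=c=-B^T\alpha$. Hence $Bx\leqq0$ implies $c^Tx\ge0$ if and only if $c+B^T\alpha=0$ for some $\alpha\geqq0$. This is the classical Farkas lemma, which was not used anywhere above.

## 6 Conclusions

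The Farkas-type theorem of [2] follows, under its original constraint qualification, from one lemma on minimal infeasible systems and one separation of a point from a convex set. The lemma disposes of the affine constraints that need not hold strictly, and the separating vector contains all three dual variables. Strong duality and the conjugate sum rule (4), which serve as tools in [2], are obtained here as consequences.

## References

[1] D. P. Bertsekas, *Convex Optimization Theory*, Athena Scientific, 2009.

[2] R. I. Boţ, I. B. Hodrea, G. Wanka, Farkas-type results for inequality systems with composed convex functions via conjugate duality, *J. Math. Anal. Appl.* 322 (2006), 316–328.

[3] R. I. Boţ, G. Wanka, Farkas-type results with conjugate functions, *SIAM J. Optim.* 15 (2005), 540–554.

[4] R. I. Boţ, G. Wanka, Farkas-type results for max-functions and applications, *Positivity* 10 (2006), 761–777.

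[5] S. Boyd, L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.

[6] J. V. Burke, T. Hoheisel, Q. V. Nguyen, A study of convex convex-composite functions via infimal convolution with applications, arXiv:1907.08318.

[7] M. Conforti, M. Di Summa, G. Zambelli, Minimally infeasible set-partitioning problems with balanced constraints, *Math. Oper. Res.* 32 (2007), 497–507.

[8] K. Fan, On systems of linear inequalities, in: H. W. Kuhn, A. W. Tucker (eds.), *Linear Inequalities and Related Systems*, Princeton University Press, 1956, 99–156.

[9] K. Fan, I. Glicksberg, A. J. Hoffman, Systems of inequalities involving convex functions, *Proc. Amer. Math. Soc.* 8 (1957), 617–622.

[10] J. Gleeson, J. Ryan, Identifying minimally infeasible subsystems of inequalities, *ORSA J. Comput.* 2 (1990), 61–63.

[11] E. de Klerk, C. Roos, T. Terlaky, *Nonlinear Optimization*, lecture notes.

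[12] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[13] B. von Stengel, Zero-sum games and linear programming duality, arXiv:2205.11196.

[14] O. Taussky, A recurring theorem on determinants, *Amer. Math. Monthly* 56 (1949), 672–676.
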